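# The Price of One-at-a-Time Exercise in Multiple Optimal Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multiple optimal stopping problem with $N$ components, allowing only one component to stop at each date reduces the number of decisions from $2^N$ to $N+1$. We determine what this restriction costs for $N$ Black–Scholes puts with correlation $\rho\in[0,1)$, exercised on a grid of mesh $h$. As $Nh\to0$, the loss per put is
$$(Nh)^{o(1)}\big(Nh^{1+\vartheta}+(Nh)^{\gamma}\big),\qquad \vartheta=\frac{\pi}{2\arccos(-\rho)}.$$
The exponent $\gamma$ has a phase transition. It equals $3$ up to a critical correlation $\rho_c\in(1/2,2/3)$. Beyond $\rho_c$, it lies in $(2,3)$ and solves an equation involving Brownian survival exponents. The inequality $\rho_c>1/2$ is equivalent to the theorem that four Brownian predators catch a Brownian prey in finite expected time.

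## 1 Introduction

**Multiple Stopping, One Component at a Time.** A multiple optimal stopping problem asks for one stopping time per component of a stochastic system. Kobylanski, Quenez, and Rouy-Mironescu [12] developed the general theory, and large-population limits are studied in [21, 5]. In discrete time, each step of dynamic programming maximizes over all subsets of the active components. Laurière and Talbi [14] avoid this search in their deep learning algorithm by forbidding simultaneous stops before maturity. For discretized diffusions, they bound the resulting loss by $C_{T,N}h^{1/2}$ when the data are Lipschitz [14, Proposition 4.5]. We know of no sharper estimate and of no lower bound. Swing options also impose a delay between exercises [6, 1], but there all rights concern one underlying.

**The Congestion Problem.** Under this restriction the components share a single exit, and a loss occurs only when they compete for it. How large is that loss, and how does a common noise affect it? We answer this for a basket of American puts. This is the first test case of [14], taken here with risk-neutral discounting and with the common noise allowed by their model. The unconstrained problem then separates, so all interaction comes from the restriction itself.

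**Exit Times under a Common Noise.** Krylov [13] proved that the conditional law of a Brownian exit time, given a common noise, is singular; see also Benjamini and Shamov [3]. Exercise requests should therefore come in bursts, and we need to quantify them. For two particles, the joint law of the passage times is explicit [17]. Mallein and Miłoś [16] obtained the almost sure decay exponent of the conditional survival probability. Our problem depends instead on its real moments. The integer moments appear in the capture problem of Bramson and Griffeath [4], settled by Li and Shao [15] and Ratzkin and Treibergs [20]. Expressing moments of a hitting distribution through survival exponents is a familiar idea for planar harmonic measure [9].

**Contributions.** We establish three results.

- **Sharp Exponents:** We prove upper and lower bounds with the same exponents, jointly in $N$ and $h$ (Theorem 3.4). A simple queue achieves the upper bound. The lower bound covers every admissible strategy, including those that exercise early to avoid congestion.
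- **Exact Order for Moderate Baskets:** For $\rho>0$ and $N\le h^{-\nu}$ with $\nu<1/2$, the loss is of order exactly $Nh^{1+\vartheta}$. For fixed $N$, the true power of $h$ is thus between $3/2$ and $2$.
- **A Phase Transition:** For large baskets, the loss is governed by congestion near maturity when $\rho<\rho_c$, and by bursts of the common noise when $\rho>\rho_c$. We identify $\rho_c$ through an eigenvalue of a spherical tetrahedron (Proposition 4.1).

The results concern this model, and we do not identify the factor $(Nh)^{o(1)}$ for large baskets.

Section 2 reduces the loss to the clustering of exercise dates. Section 3 proves the main theorem, and Section 4 studies the role of the correlation. Appendix A contains the Brownian estimates.

**Notation.** The positive constants $c,C$ may depend on the model and on fixed auxiliary parameters, but never on $N$, $h$, or the block length $s$. We write $f\asymp g$ if $cg\le f\le Cg$, and $\ell(u):=\log(eT/u)$ for $u\in(0,T]$.

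## 2 The discrete-time setting

Fix $r,\sigma,K,T>0$, $\rho\in[0,1)$ and $N\ge2$. Let $W^0,W^1,\dots$ be independent Brownian motions, and let $\mathbb F$ be the filtration of $W^0,\dots,W^N$. Set
$$B^k:=\sqrt\rho\,W^0+\sqrt{1-\rho}\,W^k,\qquad S^k_t:=S_0e^{(r-\sigma^2/2)t+\sigma B^k_t},\qquad G(x):=(K-x)_+ .$$
We omit the index $k$ when $k=1$. The symbols $\mathbb P^0$ and $\mathbb E^0$ denote conditioning on the whole path of $W^0$.

Let $h:=T/p$, always assumed small. The points $t_n:=nh$, $0\le n\le p$, are called *dates*, and $\mathcal T_p$ is the set of date-valued $\mathbb F$-stopping times. In logarithmic prices the Euler scheme is exact, and the model falls within [14, Section 4].

### 2.1 The unconstrained problem

Let $P(t,x)$ be the American put price. We use the following known facts.

- There is a continuous nondecreasing boundary $S^*$ such that, for $t<T$, we have $0<S^*(t)<K=S^*(T)$, and $P(t,x)=G(x)$ exactly when $x\le S^*(t)$. The price is nonincreasing in $t$, is $C^1$ in $x$ for $t<T$, and solves the Black–Scholes equation above $S^*$. The process $e^{-rt}P(t,S_t)+rK\int_0^te^{-rv}\mathbf 1_{\{S_v\le S^*(v)\}}dv$ is a martingale [11, Section 2.7].
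- The function $S^*$ is convex [10, 7].
- We have $K-S^*(T-u)\asymp\sqrt{u\ell(u)}$ [2].

**Assumption 2.1.** Throughout, $S_0>S^*(0)$, so that immediate exercise is not optimal.

Write the distance to the boundary as
$$Y^k_t:=\sigma^{-1}\log\big(S^k_t/S^*(t)\big)=y_0+B^k_t-\beta(t),\qquad y_0>0,\quad\beta(0)=0 .$$
By convexity, every chord of $S^*$ with an endpoint at $t<T$ has slope between $0$ and $(K-S^*(t))/(T-t)$. Hence, for all $t'\in[0,T]$,
$$|\beta(t')-\beta(t)|\le C|t'-t|\sqrt{\frac{\ell(T-t)}{T-t}},\qquad \beta(t')-\beta(t)\ge-C(t'-t)\ \text{ if }t'\ge t. \tag{2.1}$$

Let $P^h$ be the Bermudan price and $\bar P^h(t,x):=e^{-rh}\mathbb E[P^h(t+h,S_{t+h})\mid S_t=x]$. At dates $t<T$ we have $P^h=\max(G,\bar P^h)$. The unconstrained value per put is
$$V^h:=\sup_{\boldsymbol\tau\in\mathcal T_p^N}J(\boldsymbol\tau)=P^h(0,S_0),\qquad J(\boldsymbol\tau):=\frac1N\sum_{k=1}^N\mathbb E\big[e^{-r\tau_k}G(S^k_{\tau_k})\big].$$
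It is attained by taking for $\tau_k^*$ the first date at which $P^h(t,S_t^k)=G(S_t^k)$.

**Lemma 2.2.** *There is a constant $A$ such that the following hold.*

(i) *For stopping times $\tau\le\tau'\le T$,*
$$\mathbb E[e^{-r\tau}G(S_\tau)-e^{-r\tau'}G(S_{\tau'})]\le rK\,\mathbb E[\tau'-\tau].$$

(ii) *Let $t<T$ be a date and $h\le s\le A^{-2}$. If $S_t<K$ and $Y_t\ge A\sqrt s$, then $(P^h-G)(t,S_t)\ge s$.*

(iii) *If $t<T$ is a date and $Y_t\le0$, then $P^h(t,S_t)=G(S_t)$ and $(P^h-\bar P^h)(t,S_t)\ge ch$.*

*Proof.* (i) The difference is nonpositive on $\{S_\tau\ge K\}$. On the complement, use $G(S_{\tau'})\ge K-S_{\tau'}$ and the martingale property of $e^{-rt}S_t$.

(ii) Rounding stopping times up to a date, (i) gives $0\le P-P^h\le rKh$. Put $f:=P-(K-x)$. Then $f=f_x=0$ at $S^*(t)$, and above this point
$$\tfrac12\sigma^2x^2f_{xx}+rxf_x=rK+rf-P_t\ge rK .$$
Multiplying by $x^{2r/\sigma^2-2}$ and integrating twice yields $f(t,S_t)\ge c(Y_t^2\wedge1)$ when $Y_t\ge0$. Choose $A$ so that $cA^2=rK+1$.

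(iii) Here $G\le P^h\le P=G$. Since $P^h\le P$ at time $t+h$ and $S^*$ is nondecreasing, the martingale above gives
$$(P^h-\bar P^h)(t,S_t)\ge rK\int_0^he^{-rv}\,\mathbb P(S_v\le S_0)\,dv\ge ch.\qquad∎$$

On $\{\tau^*<T\}$ we have $S_{\tau^*}<K$, because $\bar P^h>0$. Consequently,
$$Y_t>0\ \text{ at all dates }t<\tau^*,\qquad Y_{\tau^*}\le A\sqrt h\ \text{ on }\{\tau^*<T\}. \tag{2.2}$$

### 2.2 The one-at-a-time problem

Following [14], let $\tilde{\mathcal T}_p^N$ consist of those $\boldsymbol\tau\in\mathcal T_p^N$ whose components can coincide only at $T$. We study
$$\Delta:=V^h-\sup_{\boldsymbol\tau\in\tilde{\mathcal T}_p^N}J(\boldsymbol\tau),\qquad\text{with}\quad\lambda:=Nh .$$
Thus $\lambda$ is the time needed to exercise the whole basket.

For an interval $I$, put $m(I):=\mathbb P^0(\tau^*\in I,\ \tau^*<T)$. For $s\le T$ a multiple of $h$, define
$$\Sigma_q(s):=\sum_{j\ge1}\mathbb E\big[m\big((T-js,\,T-(j-1)s]\big)^q\big].$$

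**Proposition 2.3.** *Let $q\ge2$ and $s_i:=2^ih$. Then*
$$\Delta\le C\sum_{i\ge0:\ s_i\le T}\Big(\lambda\,2^{-i}\,\Sigma_2(s_i)+\lambda^{q-1}s_i^{2-q}\,\Sigma_q(s_i)\Big).$$

*Proof.* We use the queue of [14, Lemma A.1]. Put $k$ joins it at $\tau_k^*$. At each date before $T$, the waiting put of smallest index is exercised, and all remaining puts are exercised at $T$.

Let $Q_n$ be the number of puts left waiting after date $t_n$. The total delay is $h\sum_{n<p}Q_n$, so Lemma 2.2(i) gives
$$\Delta\le \frac{rKh}N\sum_{n<p}\mathbb E[Q_n].$$
Let $X(I)$ count the indices $k$ with $\tau^*_k\in I$ and $\tau_k^*<T$. Lindley's recursion $Q_n=(Q_{n-1}+X(\{t_n\})-1)_+$ yields
$$Q_n=\max_{1\le b\le n+1}\big(X((t_n-bh,t_n])-b\big)_+\le\sum_{i:\ s_i\le T}\big(X(I_{n,i})-2^i\big)_+ .$$
Here $I_{n,i}$ is the union of three of the blocks defining $\Sigma_q(s_i)$: the one containing $t_n$ and the two preceding it. It contains the windows with $2^i\le b<2^{i+1}$.

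Given $W^0$, the variable $X(I)$ is binomial with mean $Nm(I)$. For a binomial variable $X$ of mean $x$ and an integer $b\ge1$,
$$\mathbb E(X-b)_+\le C\big(b^{-2}x^2+b^{1-q}x^q\big).$$
Indeed, for $x\le1$, use $(X-b)_+\le b^{-2}X^3\mathbf 1_{\{X\ge2\}}$ and the second and third factorial moments. For $x\ge1$, use $(X-b)_+\le b^{1-q}X^q$ and $\mathbb E X^q\le Cx^q$.

Each block of length $s_i$ belongs to $I_{n,i}$ for at most $3\cdot2^i$ values of $n$. Summing over $n$ gives the result. ∎

For the lower bound, we identify paths on which exercise outside a given block is expensive. For $I=(t,t+s]$, set
$$E^k_I:=\big\{Y^k\ge A\sqrt s\text{ on }[0,t],\quad Y^k\le0\text{ on }[t+s/2,t+s]\big\},\qquad M_I:=\sum_{k=1}^N\mathbf 1_{E_I^k}.$$

**Proposition 2.4.** *Let $s=bh\le A^{-2}$, with $b\ge1$ an integer. Let $\mathcal I$ be a family of disjoint blocks $(t,t+s]\subset(0,T)$ whose endpoints are dates. Then*
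$$\Delta\ge\frac{cs}N\sum_{I\in\mathcal I}\mathbb E(M_I-b)_+ .$$

*Proof.* Take $\boldsymbol\tau\in\tilde{\mathcal T}_p^N$. Replacing $\tau_k$ by $T$ on $\{S^k_{\tau_k}\ge K\}$ preserves admissibility and does not decrease $J$. We may therefore assume that $S^k_{\tau_k}<K$ whenever $\tau_k<T$.

The Doob decomposition gives $V^h-J(\boldsymbol\tau)=N^{-1}\sum_k\mathbb E[R_k]$, where
$$R_k:=e^{-r\tau_k}(P^h-G)(\tau_k,S^k_{\tau_k})+\sum_{t_n<\tau_k}e^{-rt_n}(P^h-\bar P^h)(t_n,S^k_{t_n}).$$
All terms are nonnegative.

Suppose that $E_I^k$ occurs and $\tau_k\notin I$. If $\tau_k\le t$, Lemma 2.2(ii) gives $R_k\ge cs$. If $\tau_k>t+s$, Lemma 2.2(iii) applies at $b/2$ or more dates, and again $R_k\ge cs$.

At most $b$ puts are exercised in $I$, so at least $(M_I-b)_+$ indices are in this situation. For fixed $k$, the events $E_I^k$, $I\in\mathcal I$, are disjoint, so no cost is counted twice. ∎

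## 3 Main results

### 3.1 The exponents

For real $q\ge1$, define
$$\theta(q):=-\lim_{t\to\infty}\frac{\log\mathbb E\big[\mathbb P^0(B\ge-1\text{ on }[0,t])^q\big]}{\log t},\qquad\zeta(q):=\frac q2+\theta(q). \tag{3.1}$$
The limit exists by Lemma A.2. The function $\theta$ is nondecreasing, and it is concave by Hölder's inequality. By Jensen's inequality, $\theta(q)/q$ is nonincreasing. Also $\theta(1)=1/2$.

For an integer $q=n\ge2$, the expectation in (3.1) is the probability that $B^1,\dots,B^n$ all stay above $-1$. This is the survival probability of a standard Brownian motion in the cone
$$\{z\in\mathbb R^n:\ z\cdot e_k>0\text{ for all }k\le n\},\qquad |e_k|=1,\quad e_j\cdot e_k=\rho\ \ (j\ne k).$$
By DeBlassie's theorem [8], it is asymptotic to a positive constant times $t^{-\theta(n)}$, and
$$2\theta(n)\big(2\theta(n)+n-2\big)=\Lambda_n(\rho). \tag{3.2}$$
Here $\Lambda_n(\rho)$ is the first Dirichlet eigenvalue of the intersection of the cone with the unit sphere. For $n=2$, the cone has angle $\arccos(-\rho)$, so
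$$\vartheta:=\theta(2)=\frac{\pi}{2\arccos(-\rho)}\in(1/2,1].$$

The function $q\mapsto(1+\min(1,\theta(q)))/q$ is continuous and strictly decreasing. It is at least $1/2$ at $q=3$ and at most $1/2$ at $q=4$. There is thus a unique $q^*\in[3,4]$ such that
$$\frac{q^*}2=1+\min\big(1,\theta(q^*)\big),\qquad\text{and we set}\quad\gamma:=q^*-1. \tag{3.3}$$
In particular, $2<1+2\vartheta\le\gamma\le3$.

### 3.2 The clustering estimates

The next two lemmas are proved in Appendix A.

**Lemma 3.1.** *Let $q\ge2$. If $\theta(q)<1$, then $\Sigma_q(s)\le Cs^{\zeta(q)-1}$. Otherwise, $\Sigma_q(s)\le Cs^{q/2}\ell(s)^C$.*

**Lemma 3.2.** (i) *Fix $q\ge1$. For small $s$, there are random variables $\mu_s\ge0$ such that*
$$\mathbb E[\mu_s^{q}]\ge s^{\zeta(q)+o(1)}\ \text{ as }s\to0,\qquad\mathbb E[\mu_s^{q'}]\le C_{q'}s^{\zeta(q')}\ \text{ for all }q'\ge1 .$$
*If $q$ is an integer, then $\mathbb E[\mu_s^q]\ge cs^{\zeta(q)}$. Moreover, for $I=(t,t+s]$ with $t\in[T/4,T/2]$, and every nondecreasing $F\ge0$,*
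$$\mathbb E\big[F(\mathbb P^0(E_I))\big]\ge c\,\mathbb E[F(\mu_s)].$$

(ii) *For small $s$ and $I=(T-2s,T-s]$, we have $\mathbb P(E_I)\ge c_1\sqrt s$ for some constant $c_1>0$.*

**Remark 3.3.** A block of length $s$ can serve a fraction $s/\lambda$ of the basket. Part (i) describes the demand created by the common noise, and part (ii) the demand created by the rapid rise of $S^*$ near maturity.

### 3.3 The error estimates

**Theorem 3.4.** *Let Assumption 2.1 hold.*

(i) *For every $\varepsilon>0$, there are $c,C,\lambda_0>0$ such that, whenever $N\ge2$ and $\lambda=Nh\le\lambda_0$,*
$$c\,\lambda^{\varepsilon}\big(Nh^{1+\vartheta}+\lambda^\gamma\big)\le\Delta\le C\lambda^{-\varepsilon}\big(Nh^{1+\vartheta}+\lambda^\gamma\big).$$

(ii) *Let $\rho>0$ and $0<\nu<1-\vartheta/(\gamma-1)$, a range that includes every $\nu\in(0,1/2)$. Then, for small $h$ and uniformly in $2\le N\le h^{-\nu}$,*
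$$\Delta\asymp Nh^{1+\vartheta}.$$

*Proof.* **Step 1: Upper bound.** Take $q\in(2,q^*)$. By Lemma 3.1,
$$s^{2-q}\Sigma_q(s)\le Cs^{1-q/2+\min(1,\theta(q))}\ell(s)^C.$$
The exponent of $s$ is positive by (3.3), so the dyadic sum of these terms is bounded.

If $\rho>0$, then $\vartheta<1$ and $\Sigma_2(s)\le Cs^\vartheta$. Proposition 2.3 gives
$$\Delta\le C\big(\lambda h^\vartheta+\lambda^{q-1}\big). \tag{3.4}$$
If $\rho=0$, the first term becomes $\lambda h\ell(h)^C$. Considering separately $h\ge\lambda^3$ and $h<\lambda^3$, we bound it by $C(\lambda^{1-\varepsilon}h+\lambda^3)$. Taking $q$ close to $q^*$ proves the upper bound in (i).

**Step 2: Collisions of two puts.** For a binomial variable $M$ with $N\ge2$ trials and mean $x$,
$$\mathbb E(M-1)_+=\int_0^x\big(1-(1-y/N)^{N-1}\big)dy\ge c\min(x,x^2).$$
Apply Proposition 2.4 with $b=1$ to the blocks starting in $[T/4,T/2]$. Lemma 3.2(i), with exponent $2$, gives
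$$\Delta\ge c\,\mathbb E\big[\mu_h\min(1,\lambda\mu_h/h)\big].$$
Let $q\in(2,q^*)$ and $0<\lambda'\le\lambda$. We have $\min(1,z)\ge z-z^{q-1}$ for $z\ge0$, and $\zeta(q)\ge q-1$. Therefore
$$\Delta\ge c\Big(\frac{\lambda'}h\,\mathbb E\mu_h^2-\Big(\frac{\lambda'}h\Big)^{q-1}\mathbb E\mu_h^q\Big)\ge c\lambda'h^\vartheta-C(\lambda')^{q-1}.$$
Choosing $\lambda'=\min(\lambda,c'h^{\vartheta/(q-2)})$ with $c'$ small, we obtain
$$\Delta\ge c\,h^\vartheta\min\big(\lambda,h^{\vartheta/(q-2)}\big),\qquad 2<q<q^*. \tag{3.5}$$

In the setting of (ii), choose $q\in(2,q^*)$ with $\vartheta/(q-2)\le1-\nu$. Then $\lambda^{q-2}\le h^\vartheta$, so (3.4) and (3.5) prove (ii).

**Step 3: Congestion of a block.** We claim that there are $q>q^*$ arbitrarily close to $q^*$ such that, for small $\lambda$,
$$h^\vartheta\le\lambda^{q-2}\quad\Longrightarrow\quad\Delta\ge c\lambda^{q-1}. \tag{3.6}$$

*Case $q^*=4$.* Take any $q>4$. Then $h\le h^\vartheta=o(\lambda^2)$. Let $s$ be the largest multiple of $h$ with $\sqrt s\le c_1\lambda/2$, so that $s\asymp\lambda^2$. Proposition 2.4, Jensen's inequality and Lemma 3.2(ii) give
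$$\Delta\ge cs\,(c_1\sqrt s-s/\lambda)\ge c\lambda^3,$$
which implies (3.6).

*Case $q^*<4$.* By concavity, we can choose $q\in(q^*,4)$, arbitrarily close to $q^*$, at which $\zeta$ is differentiable. Put $\alpha:=\zeta'(q)$. Equation (3.3) gives $\zeta(q)<q-1$. Concavity then gives
$$1+\vartheta=\zeta(2)\le\zeta(q)-(q-2)\alpha<1+(q-2)(1-\alpha).$$
We may thus fix $\eta>0$ such that, with $\omega:=1-\alpha-\eta$,
$$\vartheta<(q-2)\omega,\qquad\zeta(q)+2(q-1)\eta<q-1. \tag{3.7}$$
Let $s$ be the largest multiple of $h$ with $s^\omega\le\lambda/2$. The first inequality in (3.7) gives $h^\omega=o(\lambda)$, and hence $s^\omega\asymp\lambda$.

Apply Proposition 2.4 to at least $c/s$ disjoint blocks starting in $[T/4,T/2]$. Conditional Jensen's inequality and Lemma 3.2(i), with exponent $q$, give
$$\Delta\ge c\,\mathbb E(\mu_s-s/\lambda)_+\ge c\,\mathbb E[\mu_s\mathbf 1_{H_s}],\qquad H_s:=\{s^{\alpha+\eta}\le\mu_s\le s^{\alpha-\eta}\},$$
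since $s/\lambda\le s^{\alpha+\eta}/2$.

We now use the tilting argument of the Gärtner–Ellis theorem. For a small fixed $\kappa>0$, differentiability of $\zeta$ at $q$ gives
$$\mathbb E[\mu_s^q\mathbf 1_{H_s^c}]\le s^{\kappa(\alpha+\eta)}\mathbb E\mu_s^{q-\kappa}+s^{-\kappa(\alpha-\eta)}\mathbb E\mu_s^{q+\kappa}\le Cs^{\zeta(q)+\kappa\eta/2}.$$
Thus $\mathbb E[\mu_s^q\mathbf 1_{H_s}]\ge s^{\zeta(q)+o(1)}$. By the second inequality in (3.7), for small $\lambda$,
$$\Delta\ge s^{\zeta(q)-(q-1)(\alpha-\eta)+o(1)}\ge s^{(q-1)\omega}\ge c\lambda^{q-1}.$$
This proves the claim.

**Step 4: Conclusion.** Take $q>q^*$ as in Step 3. If $h^\vartheta\le\lambda^{q-2}$, then (3.6) gives
$$\Delta\ge c\lambda^{q-q^*}(\lambda h^\vartheta+\lambda^\gamma).$$
Otherwise, $\lambda h^\vartheta\ge\lambda^{q-q^*}\lambda^\gamma$, and (3.5) with an exponent $q'\in(2,q^*)$ gives
$$\Delta\ge c\,\lambda^{(q-q')/(q'-2)}\,\lambda h^\vartheta .$$
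Taking $q$ and $q'$ close enough to $q^*$ proves the lower bound in (i). ∎

**Remark 3.5.** Restricting exercise to the grid costs at most $rKh$ per put, by Lemma 2.2(i). The additional loss $\Delta$ is $o(h)$ when $N\le h^{-\nu}$ with $\nu<\min(\vartheta,1-1/\gamma)$. This always includes $N\le h^{-1/2}$. If instead $N\asymp h^{-\nu}$ with $\min(\vartheta,1-1/\gamma)<\nu<1$, then $\Delta/h\to\infty$.

## 4 Dependence on the correlation

**Proposition 4.1.** *There is a unique $\rho_c$ with $\Lambda_4(\rho_c)=8$, and $1/2<\rho_c<2/3$. If $\rho\le\rho_c$, then $\gamma=3$. If $\rho>\rho_c$, then*
$$\gamma=1+2\theta(\gamma+1),\qquad 2<1+2\theta(3)\le\gamma\le1+2\theta(4)<3 .$$
*Moreover, $\gamma\to2$ as $\rho\uparrow1$.*

*Proof.* By (3.2) and (3.3), the conditions $\gamma=3$, $\theta(4)\ge1$ and $\Lambda_4(\rho)\ge8$ are equivalent. When they fail, the displayed relations follow from (3.3) and $q^*\in[3,4]$.

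Write the four normals as $e_k=e\cos\phi+f_k\sin\phi$. Here $e$ is a unit vector, the $f_k$ are the unit vertices of a regular tetrahedron in $e^\perp$, and $\cos^2\phi=(1+3\rho)/4$. The spherical domain is
$$\mathcal D_\rho=\big\{z\in\mathbb S^3:\ z\cdot e>\tan\phi\,\max_k(-z\cdot f_k)\big\}.$$
These domains increase strictly with $\rho$. They are images of one another under normalized linear maps that depend continuously on $\rho$. Hence $\Lambda_4$ is continuous and strictly decreasing.

At $\rho=1/2$, the cone is that of the capture problem with four predators. Ratzkin and Treibergs [20, Theorem 1 and Section 3] proved that $\Lambda_4(1/2)>8$, which is equivalent to finiteness of the expected capture time.

At $\rho=2/3$, we have $\phi=\pi/6$, so $\mathcal D_\rho$ strictly contains the cap $\{z\cdot e>1/2\}$. This cap has the positive eigenfunction $4(z\cdot e)^2-1$, with eigenvalue $8$. Thus $\Lambda_4(2/3)<8$.

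Finally, $\mathcal D_\rho$ increases to a hemisphere as $\rho\uparrow1$. Therefore $\Lambda_4(\rho)\to3$ and $\theta(4)\to1/2$. ∎

Up to the factor $(Nh)^{o(1)}$, the loss is thus $Nh^2+(Nh)^3$ for independent assets, and $Nh^{7/4}+(Nh)^3$ for $\rho=1/2$.

**Remark 4.2.** At $\rho=1$ the exponent jumps from $2$ to $1$: for small $\lambda$, we have $\Delta\asymp\lambda$. The upper bound holds because the queue delays each put by at most $Nh$. For the lower bound, Proposition 2.4 remains valid, now with $M_I=N\mathbf 1_{E_I}$. The probability $\mathbb P(E_I)$ does not depend on $\rho$, and it is at least $cs$ for $t\in[T/4,T/2]$ by Lemma 3.2(i) with $q=1$. Taking $b=\lfloor N/2\rfloor$ gives $\Delta\ge c\lambda$.

## Appendix A. Technical results

As in [16], we use an exponential time change, positive association and log-concavity. Fix $q\ge1$. The process $U_w:=e^{-w/2}B_{e^w}$ is stationary, jointly with its two components. For $g$ continuous on $[0,a]$, set
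$$\Phi_a(g):=\mathbb E\big[\mathbb P^0(U+g\ge0\text{ on }[0,a])^q\big].$$

Pitt's theorem [18] states that increasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated. Let $E,E'$ be events imposing lower bounds on $B$. Apply the theorem to $W^1$ and then to $W^0$, approximating by finitely many times. Together with Jensen's inequality, this gives
$$\mathbb E[\mathbb P^0(E\cap E')^q]\ge\mathbb E[\mathbb P^0(E)^q]\,\mathbb E[\mathbb P^0(E')^q]\ge\mathbb E[\mathbb P^0(E)^q]\,\mathbb P(E')^q. \tag{A.1}$$

The next lemma is a conditional analogue of Uchiyama's estimate for moving boundaries [22].

**Lemma A.1.** *For integers $0\le j\le a$, let $g_j$ be the maximum of $|g|$ on $[j,j+1]\cap[0,a]$. If $\sum_jg_j\le H$, then*
$$c_H\Phi_a(0)\le\Phi_a(g)\le c_H^{-1}\Phi_a(0),\qquad c_H:=\mathbb P(U\ge H\text{ on }[0,1])^q>0 .$$

*Proof.* By monotone approximation, it suffices to treat constraints at finitely many times. Write $\Phi$ for the corresponding functional.

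Prékopa's theorem [19] states that marginals of log-concave functions are log-concave. Integrating out $W^1$ shows that the conditional probability is jointly log-concave in $g$ and the relevant values of $W^0$. So is its $q$-th power. Integrating out $W^0$ shows that $\Phi$ is log-concave. It is also nondecreasing.

Let $\bar g:=\sum_jg_j\mathbf 1_{[j,j+1]}\ge|g|$. By (A.1), $\Phi(-H\mathbf 1_{[j,j+1]})\ge c_H\Phi(0)$ for each $j$. Since $-\bar g$ is a convex combination of these functions and $0$, we get $\Phi(-\bar g)\ge c_H\Phi(0)$. Log-concavity also gives $\Phi(\bar g)\Phi(-\bar g)\le\Phi(0)^2$, so $\Phi(\bar g)\le c_H^{-1}\Phi(0)$. ∎

**Lemma A.2.** *The limit (3.1) exists, and*
$$\Phi_a(0)\le e^{-\theta(q)a},\qquad\Phi_a(0)=e^{-\theta(q)a+o(a)}\ \text{ as }a\to\infty. \tag{A.2}$$
*Let $x,\delta>0$, $|L|\sqrt\delta\le H$ and $0\le\kappa\sqrt\delta\le1$. For $\mathcal J\subset[0,\delta]$, put*
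$$Z(\mathcal J):=\mathbb E^0\big[e^{\kappa B_\delta}\,\mathbf 1_{\{x+Lv+B_v\ge0\ \text{for all }v\in\mathcal J\}}\big].$$
*Then, with constants depending only on $q,\rho,H$:*

(i) *if $x^2\le\delta$, then $\mathbb E[Z([0,\delta])^q]\asymp\Phi_{\log(\delta/x^2)}(0)$;*

(ii) *if $h\le x^2$, then $\mathbb E[Z(h\mathbb N\cap[0,\delta])^q]\le C(x^2/\delta)^{\theta(q)}$.*

*Proof.* Apply the Cameron–Martin formula to $W^1$ and then to $W^0$. This removes the weight $e^{\kappa B_\delta}$, multiplies the moment by a factor between $1$ and $C$, and replaces $L$ by $L+\kappa(1-\rho+q\rho)$. We may therefore assume that $\kappa=0$.

(i) Put $a:=\log(\delta/x^2)$ and $v=x^2e^w$. By scaling, the constraint on $[x^2,\delta]$ has moment $\Phi_a(g)$, where
$$g(w)=e^{-w/2}+L\sqrt\delta\,e^{(w-a)/2}.$$
Lemma A.1 applies uniformly in $a$. The constraint on $[0,x^2]$ has probability at least $\mathbb P(1-Hv+B_v\ge0\text{ for }v\le1)>0$. By (A.1), adding it costs only a constant factor. This proves (i).

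Next, (A.1) and stationarity give $\Phi_{a+a'}(0)\ge\Phi_a(0)\Phi_{a'}(0)$. By Fekete's lemma, $-a^{-1}\log\Phi_a(0)$ converges to its infimum. Together with (i), this proves the existence of (3.1) and the estimates (A.2).

(ii) The bound is immediate if $\delta\le4x^2$, so assume the contrary. For $i=0,1$, let $\mathcal E_i$ be the event that, on every interval $[nh,(n+1)h]$ with $n\ge1$, the difference between $W^i$ and its linear interpolation is at least $-\sqrt h\,n^{1/4}$. These two events are independent of each other and of the grid values. Each has probability
$$c_0:=\prod_{n\ge1}(1-e^{-2\sqrt n})>0.$$
On $\mathcal E_0\cap\mathcal E_1$, the discrete constraint implies that $x+Lv+2(hv)^{1/4}+B_v\ge0$ on $[x^2,\delta/2]$. With $a:=\log(\delta/(2x^2))$, it follows that
$$c_0^{q+1}\,\mathbb E[Z(h\mathbb N\cap[0,\delta])^q]\le\Phi_a(g),\qquad g(w):=e^{-w/2}+2e^{-w/4}+He^{(w-a)/2}.$$
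Lemma A.1 and (A.2) conclude the proof. ∎

**Proof of Lemma 3.1.** Consider the block $I=(t,t+s]$, with $u:=T-t=js$. By (2.2), the blocks with $t<s$ together contribute at most
$$\mathbb P\Big(\min_{[0,2s\wedge T]}Y\le A\sqrt h\Big)\le Ce^{-c/s}.$$
Suppose now that $t\ge s$, and set
$$\xi:=\sqrt{s\ell(u)},\qquad\delta:=\min\big(t/2,\ u/\ell(u)\big),\qquad L:=C\sqrt{\ell(u)/u},\qquad\hat B_v:=B_{t-v}-B_t .$$
We have $\xi\le C\sqrt t$. Indeed, $\xi^2\le u\ell(u)\le T$ settles the case $t\ge T/2$, while $\ell(u)\le2$ otherwise.

On $\{\tau^*\in I,\ \tau^*<T\}$, (2.1) and (2.2) imply
$$0<Y_t\le\Xi:=C\xi+\sup_{v\le s}|B_{t+v}-B_t|,\qquad \Xi+Lv+\hat B_v\ge0\ \text{ for }v\in h\mathbb N\cap[0,\delta].$$
Condition on $W^0$ and on the increments of $W^1$ after $t-\delta$. This fixes $\Xi$ and $(\hat B_v)_{v\le\delta}$. The variable $Y_t$ is then Gaussian, with variance $(1-\rho)(t-\delta)$ and mean
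$$\bar Y:=y_0-\beta(t)+\sqrt\rho\,W^0_{t-\delta}-\hat B_\delta .$$
Its density at $z$ is at most $Ct^{-1/2}e^{(z-\bar Y)/\sqrt t}$. Split according to $(n-1)\xi<\Xi\le n\xi$, and use $|\beta(t)|\le Ct$. We obtain
$$m(I)\le C\xi\,t^{-1/2}e^{-y_0/\sqrt t}\sum_{n\ge1}ne^{Cn}\;e^{-\sqrt\rho\,W^0_{t-\delta}/\sqrt t}\;\hat Z_n\;\mathbb P^0\big(\Xi>(n-1)\xi\big).$$
Here $\hat Z_n$ is the variable of Lemma A.2(ii) for $\hat B$, with $x=n\xi$ and $\kappa=t^{-1/2}$.

The last three factors depend on the increments of $W^0$ over $[0,t-\delta]$, $[t-\delta,t]$ and $[t,t+s]$, respectively. They are therefore independent. Their $L^q$ norms are at most $C$, $C(n^2\xi^2/\delta)^{\theta(q)/q}$ and $Ce^{-cn^2}$.

We have $1/\delta\le Ct^{-1}\ell(u)/u$, and $e^{-y_0/\sqrt t}$ absorbs every negative power of $t$. Minkowski's inequality thus gives
$$\mathbb E[m(I)^q]\le Cs^{\zeta(q)}u^{-\theta(q)}\ell(u)^C .$$
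It remains to sum over $u=js$. If $\theta(q)<1$, the sum is at most $Cs^{\zeta(q)-1}\int_0^Tu^{-\theta(q)}\ell(u)^Cdu$, and the integral is finite. Otherwise it is at most $Cs^{q/2}\ell(s)^C\sum_{j\le T/s}j^{-1}$. ∎

For the lower estimates, we join a path run backward from time $t$ to the initial point.

**Lemma A.3.** *Fix $\delta\in(0,T/8]$ and $D\ge1$. Let $s$ be small and $I=(t,t+s]$, with $T/4\le t\le T-2s$. Put $\hat Y_v:=Y_{t-v}-Y_t$ and*
$$\Gamma:=\big\{\hat Y\ge-D\sqrt s\text{ on }[0,\delta],\quad D^{-1}\le\hat Y_\delta\le D\big\}.$$
*There is an event $\Omega_I\in\sigma(W^0)$, independent of the increments of $W^0$ on $[t-\delta,t]$, such that*
$$\mathbb P(\Omega_I)\ge c,\qquad\mathbb P^0(E_I)\ge c\sqrt s\,\mathbf 1_{\Omega_I}\mathbb P^0(\Gamma).$$

*Proof.* Let $t':=t-\delta$ and $d:=\frac14\min(y_0,D^{-1})$. Define
$$\Omega_I:=\Big\{\sup_{v\le t'}|W^0_v|\le d,\quad\sup_{v\le s}|W^0_{t+v}-W^0_t|\le\sqrt s\Big\}.$$
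Fix $W^0$ in this event. In addition to $\Gamma$, require that

(a) $Y_{t'}-\hat Y_\delta\in[(A+D)\sqrt s,\,(A+D+1)\sqrt s]$;

(b) $\sqrt{1-\rho}\,W^1-\beta$ stays within $d$ of its chord on $[0,t']$;

(c) $\sqrt{1-\rho}\,(W^1_{t+v}-W^1_t)\le-(A+D+3)\sqrt s$ for all $v\in[s/2,s]$.

The increments of $W^1$ on $[t',t]$, the value $W^1_{t'}$, its bridge on $[0,t']$, and its increments after $t$ are independent. Given the first of these, on $\Gamma$, condition (a) has probability at least $c\sqrt s$, since $t'\ge T/8$. Condition (b) has probability at least $c$ by the Cameron–Martin formula, since $\beta$ is Lipschitz on $[0,T-\delta]$. Condition (c) has probability at least $c$ by scaling.

Condition (a) prescribes $Y_t$, and together with $\Gamma$ it gives $Y\ge A\sqrt s$ on $[t',t]$. On $[0,t']$, the path $Y$ stays within $3d$ of a chord whose endpoints are at least $4d$. Hence $Y\ge d\ge A\sqrt s$ there. Finally, (c) and (2.1) give $Y\le Cs-\sqrt s\le0$ on $[t+s/2,t+s]$. Thus $E_I$ occurs. ∎

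**Proof of Lemma 3.2.** (i) Let $\delta:=T/8$, and let $L_0$ be a Lipschitz constant of $\beta$ on $[0,T/2]$. Set
$$\mathcal S_s:=\{\sqrt s-(L_0+1)v+B_v\ge0\text{ for }v\le\delta\},\qquad\mu_s:=c_2\sqrt s\;\mathbb P^0(\mathcal S_s,\ B_\delta\le D').$$
Lemma A.2(i), with $\kappa=\delta^{-1/2}$ and with $\kappa=0$, gives
$$\|\mathbb P^0(\mathcal S_s,\ B_\delta>D')\|_{L^q}\le Ce^{-D'/\sqrt\delta}\,\|\mathbb P^0(\mathcal S_s)\|_{L^q}.$$
For a large fixed $D'$, we therefore have $\mathbb E[\mu_s^q]\asymp s^{q/2}\Phi_{\log(\delta/s)}(0)$. The lower bounds follow from (A.2) and, for integer $q$, from the cone asymptotics of Section 3.1 (the reflection principle if $q=1$). The upper bounds follow from Lemma A.2 with exponent $q'$, after dropping the condition on $B_\delta$.

Now replace $B$ by $\hat B_v=B_{t-v}-B_t$ in the definition of $\mu_s$, which does not change its law. The defining event then implies $\hat Y_v\ge v-\sqrt s$ for $v\le\delta$, and $\hat Y_\delta\le D'+L_0\delta$. For small $s$, it is thus contained in $\Gamma$ for a fixed $D$. If $c_2$ is small, Lemma A.3 gives $\mathbb P^0(E_I)\ge\mathbf 1_{\Omega_I}\mu_s$, with independent factors. This proves the inequality for $F$.

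(ii) Let $t=T-2s$. For $s\le v\le T/8$, the expansion of $S^*$ at maturity gives
$$S^*(t)-S^*(t-v)\ge c\sqrt{v\ell(v)}-C\sqrt{s\ell(s)}.$$
Also $\ell(s)\le\ell(v)(1+\log(v/s))$. Hence there are constants $D_0,c_3>0$ such that, for all sufficiently small $\delta$,
$$\beta(t)-\beta(t-v)\ge2c_3\sqrt{v\ell(v)},\qquad D_0s\le v\le\delta .$$
By the law of the iterated logarithm, we can fix such a $\delta$ for which $|\hat B_v|\le c_3\sqrt{v\ell(v)}$ on $(0,\delta]$ with probability at least $3/4$. For $C$ large, we also have $\hat B\ge-C\sqrt s$ on $[0,D_0s]$ with probability at least $3/4$.

Since $\hat Y_v=\hat B_v+\beta(t)-\beta(t-v)$, these two events and (2.1) imply $\Gamma$ for a fixed $D$. So $\mathbb P(\Gamma)\ge1/2$, and Lemma A.3 gives $\mathbb P(E_I)\ge c_1\sqrt s$. ∎
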